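\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\supp}{supp}

\title{Recovering a Riemannian manifold from one Gaussian process sample in a small window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The kernel of a Riemannian Mat\'ern or squared exponential Gaussian process depends on the whole manifold. We ask how much of the manifold is visible in data collected on a small open set. For every scale mixture of squared exponential kernels, we prove a dichotomy governed by Krein's logarithmic integral. If the integral converges, as it does for Mat\'ern kernels of finite smoothness, all compact manifolds containing the window induce equivalent laws on it. If it diverges, as it does for the squared exponential kernel, any two different manifolds induce mutually singular laws. In the second case we prove more: among smooth compact manifolds with bounded eigenvalue multiplicities, a class which contains generic metrics, \emph{one sample path on an arbitrarily small window almost surely determines the topology, the metric, and the rest of the path}. Such a path reveals only one vector from each Laplace--Beltrami eigenspace, and does not reveal its norm. We solve the resulting inverse spectral problem without analyticity and without any condition on the geodesic flow or the position of the window.
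\end{abstract}

\section{Introduction}

Gaussian processes (GPs) give a way to put what is known about a domain into a prior over functions on it. When the domain is a compact Riemannian manifold, the standard priors are the Mat\'ern processes, defined through the stochastic partial differential equations of Whittle \cite{whittle} and Lindgren et al.\ \cite{lindgren}. Borovitskiy et al.\ \cite{btmd} computed their kernels from Laplace--Beltrami eigenpairs, and added the squared exponential process as the member of infinite smoothness.

These kernels are global objects. On a torus, as shown in \cite{btmd}, the covariance of two nearby points contains a term for every way of winding around the space. Data, on the other hand, usually consist of one realization, observed on part of the domain. It is therefore natural to ask whether the global geometry in the prior has consequences that such data can detect. Can the marginal likelihood tell a sphere from a sphere with a distant handle? Can the manifold itself be inferred?

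In this work, we show that the answer is all or nothing. For finite smoothness, no amount of data from one path in the window rules out any geometry outside it. For the squared exponential kernel, the same data distinguish any two manifolds. We locate the exact threshold between these behaviors. Our main result is that beyond the threshold no list of candidates is needed: one path determines the manifold within the class of all manifolds with bounded eigenvalue multiplicities.

We first look at the circle, where the contrast can be seen by hand. We then state the general results, explain the ideas behind them, and give examples. Complete proofs are in the appendices.

\section{Gaussian processes}

Throughout, $M$ and $N$ are smooth, compact, connected Riemannian manifolds of dimension $d$ without boundary. Let $(\lambda_n,f_n)$ be orthonormal eigenpairs of $-\Delta$ on $M$. White noise is the random distribution $\W=\sum_n w_nf_n$, where the $w_n$ are independent standard normal variables. We consider the processes
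\begin{equation}\label{eq:gp}
f=\rho(-\Delta)^{1/2}\W=\sum_{n=0}^\infty\sqrt{\rho(\lambda_n)}\,w_nf_n,
\qquad
\rho(\lambda)=\int_{(0,\infty)}e^{-t\lambda}\,\beta(dt),
\end{equation}
where $\beta$ is a finite, nonzero, positive measure. These are the scale mixtures of squared exponential kernels. If $\rho$ decays slowly, $f$ is understood as a distribution. The Mat\'ern and squared exponential processes of \cite{btmd} correspond to
\[
\rho_\nu(\lambda)=\sigma^2\Big(\frac{2\nu}{\kappa^2}+\lambda\Big)^{-\nu-d/2},
\qquad
\rho_\infty(\lambda)=\sigma^2e^{-\kappa^2\lambda/2}.
\]
We absorb the normalizing constant used there into $\sigma^2$, so that $\rho$ does not depend on $M$.

\subsection{Observation in a window}

Fix a connected Riemannian manifold $U$, which represents the part of the geometry known to the observer. Fix also a nonempty open set $V$ with compact closure in $U$, the \emph{window}. Both may be arbitrarily small.

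\begin{definition}
An \emph{extension} is a manifold $M$ as above which contains $U$ as an open Riemannian submanifold. We write $M\cong N$ if there is an isometry from $M$ to $N$ which is the identity on $U$. We write $\mathbb P_M$ for the law of $f|_V$, where $f$ is the process \eqref{eq:gp} on $M$.
\end{definition}

Some knowledge of the local geometry is needed. Near a noncritical point, every smooth function is a coordinate, so without a metric its germ carries no information beyond its value.

\subsection{Krein's integral}

Krein \cite{krein} showed that the past of a stationary process on the line determines its future exactly when the logarithmic integral of its spectral density diverges. In our notation this integral is
\begin{equation}\label{eq:krein}
\mathcal K(\rho)=\int_0^\infty\frac{\log\rho(\mu^2)}{1+\mu^2}\,d\mu\ \in[-\infty,\infty).
\end{equation}
It is finite for $\rho_\nu$ and equals $-\infty$ for $\rho_\infty$. We will see that it also decides whether a process determines the space on which it lives.

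\subsection{State of affairs and contribution}

Equivalence and singularity of Gaussian measures are the usual tools for deciding what one realization can identify. Stein \cite{stein} and Zhang \cite{zhang} treat the Euclidean Mat\'ern family, Bolin and Kirchner \cite{bk} treat operators with variable coefficients, and Li et al.\ \cite{ltb} treat compact manifolds. In these works the domain is given and the parameters are unknown. Rosa et al.\ \cite{rosa} ask whether intrinsic Mat\'ern priors improve on extrinsic ones, and obtain the same contraction rates for both.

Recovery of the domain belongs to inverse spectral theory. The boundary control method of Belishev and Kurylev \cite{belishev}, with the uniqueness theorem of Tataru \cite{tataru}, determines $M$ from its eigenvalues and the restrictions of an \emph{orthonormal} eigenbasis to an open set \cite{kkl,hlos}. Helin et al.\ \cite{hlos} recover a metric from a wave driven by white noise, by averaging correlations over an unbounded time interval.

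Much less is known when the norms of the eigenfunctions are not given. The closest result is due to Feizmohammadi et al.\ \cite[Theorem 1.11]{fku}. It uses a full basis of every eigenspace and makes two geometric assumptions. The complement of the observation set must be nontrapping, which can be relaxed to uniform observability of eigenfunctions, and the set must contain some point together with all points farthest from it. The second assumption excludes every window of small diameter. Feizmohammadi and Krupchyk \cite{fk} apply this theory to single passive measurements, and allow missing spectral data when the manifold is known and only a potential is sought.

We make no assumption on the window or the geodesic flow. We use one unnormalized random vector from each eigenspace, which for multiplicity $m$ is a fraction $1/m$ of a basis. In exchange we need the data to be random, and Example \ref{ex:flip} shows that some such condition is necessary.

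\section{A first example: the circle}

Let $U$ be an interval, so that its extensions are the circles of sufficiently large length $L$. Let $V$ be a subinterval.

\begin{example}[Circle, $\nu=1/2$]
The process is Markov. Given its values at the two endpoints of $V$, it is an Ornstein--Uhlenbeck bridge, whose law does not involve $L$. The likelihood ratio between two lengths is therefore a ratio of two nondegenerate bivariate normal densities. The kernel depends on $L$ everywhere in $V$, yet the whole path carries only two numbers' worth of information about it.
\end{example}

\begin{example}[Circle, $\nu=\infty$]
The path is a Fourier series with Gaussian decay, so it extends to an entire function. Its restriction to $V$ determines this function, whose least positive period is almost surely $L$.
\end{example}

The second argument depends on analyticity. On a smooth manifold one can add a bump or attach a handle without changing $U$, and the paths need not be analytic. The unknown is then an arbitrary metric on a manifold of arbitrary topology. We now show that the contrast persists in this setting.

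\section{Compact Riemannian manifolds}

Our first result holds for all manifolds.

\begin{theorem}[Dichotomy]\label{thm:dich}
Let $M$ and $N$ be extensions of $U$, and let $\rho$ be as in \eqref{eq:gp}.
\begin{enumerate}
\item[(i)] If $\mathcal K(\rho)>-\infty$, then $\mathbb P_M$ and $\mathbb P_N$ are equivalent.
\item[(ii)] If $\mathcal K(\rho)=-\infty$, then $\mathbb P_M$ and $\mathbb P_N$ are mutually singular unless $M\cong N$.
\end{enumerate}
\end{theorem}
\begin{proof}
Appendix \ref{app:equiv} for (i), and Appendix \ref{app:main} for (ii).
\end{proof}

Part (ii) provides a perfect test between two candidates fixed in advance. It does not say that a path determines the manifold: there are uncountably many candidates, and one of them might be fitted to the path after it is seen. The main theorem excludes this. We say that $M$ has \emph{bounded multiplicities} if the dimensions of the eigenspaces of $\Delta$ are bounded. The bound need not be known. By Uhlenbeck \cite{uhlenbeck}, a generic metric in dimension $d\ge2$ has all multiplicities equal to one.

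\begin{theorem}[One sample determines the manifold]\label{thm:main}
For every extension $M$ there is a set $\mathcal T_M$ of distributions on $M$, which contains white noise almost surely, with the following property. Let $M$ and $N$ have bounded multiplicities, let $\W\in\mathcal T_M$ and $\W'\in\mathcal T_N$, and let $\mathcal K(\rho)=-\infty$. If
\[
f=\rho(-\Delta_M)^{1/2}\W\qquad\text{and}\qquad f'=\rho(-\Delta_N)^{1/2}\W'
\]
agree on $V$, then there is an isometry $\Phi:M\to N$, equal to the identity on $U$, with $f=f'\circ\Phi$.

For squared exponential processes, this remains true when $f$ and $f'$ have possibly different parameters $(\sigma,\kappa)$ and $(\sigma',\kappa')$, and then $\kappa=\kappa'$. The assumption on multiplicities can be dropped if $M$ and $N$ are both real-analytic.
\end{theorem}
\begin{proof}
Appendix \ref{app:main}.
\end{proof}

The set $\mathcal T_M$ does not depend on $N$. Thus there is a single map from functions on $V$ to extensions which, for every $M$ with bounded multiplicities, almost surely returns $M$. Since the squared exponential process is $\sigma e^{\kappa^2\Delta/4}\W$, this is also a statement about passive imaging: one local snapshot of a heat flow, started from white noise an unknown time earlier, determines the medium.

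\subsection{Summary}

Let $\Pi_\mu$ be the projection onto the eigenspace of $-\Delta$ with eigenvalue $\mu^2$. The proof of Theorem \ref{thm:main} has three steps.
\begin{enumerate}
\item When Krein's integral diverges, $f|_V$ determines the restriction to $V$ of each component $u_\mu=\Pi_\mu\W$. This follows from finite propagation speed and a gap theorem of Levinson.
\item The functions $u_\mu$ may span only a small part of $L^2(M)$. We show that, almost surely, their span nevertheless contains functions which within a ball of fixed radius are concentrated arbitrarily close to its center. The key estimate bounds the smallest singular value of a random matrix with very inhomogeneous rows. It loses a subexponential factor, which compactly supported spectral cutoffs can absorb.
\item Use the coefficients of such a function to form the corresponding sum on $N$. The two sums generate the same wave in the window, so their supports are equally far from each point of it. This gives an inequality between distance functions on $M$ and $N$, and symmetry makes it an equality. The known isometry then extends by a fixed distance, and we iterate.
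\end{enumerate}

\section{Examples}

\subsection{Model selection}

Theorem \ref{thm:dich} applies to noisy point observations, and describes what happens when the marginal likelihood is used to choose a geometry.

\begin{corollary}
Let $M\not\cong N$, let $x_1,x_2,\dots$ be dense in $V$, and let $y_i=f(x_i)+\varepsilon_i$, with independent centered Gaussian noise of fixed positive variance. Let $L_n$ be the ratio of the marginal likelihood of $y_1,\dots,y_n$ under $M$ to that under $N$. If the data come from $M$, then almost surely $L_n\to\infty$ for $\rho_\infty$, while for $\rho_\nu$ with $\nu<\infty$ it converges to a limit in $(0,\infty)$.
\end{corollary}
\begin{proof}
These processes have continuous paths. Averaging the $y_i$ along a subsequence with $x_i\to x$ recovers $f(x)$ almost surely, so the sequence $(y_i)$ determines $f|_V$. Singular laws of $f|_V$ therefore give singular laws of $(y_i)$. Equivalent laws remain equivalent after adding independent noise. The claim follows from Theorem \ref{thm:dich} and the martingale convergence theorem for likelihood ratios.
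\end{proof}

\begin{example}[Smoothness is not the cause]
For $0<\alpha\le1$, the function $\rho(\lambda)=\exp(-\lambda^\alpha)$ has the form \eqref{eq:gp} and gives infinitely differentiable paths. All extensions induce equivalent laws when $\alpha<1/2$. Theorem \ref{thm:main} applies when $\alpha\ge1/2$.
\end{example}

\subsection{The role of randomness}

\begin{example}[A surface seen from its two poles]\label{ex:flip}
Let $M$ be a sphere with a smooth metric $dr^2+a(r)^2d\theta^2$, $0\le r\le L$, where $a(r)=a(L-r)$ for $r<\delta$ but not for all $r$. Let $U=\{r<\delta\}$, and let $N$ be the same surface with $U$ placed at the opposite pole. An isometry respecting $U$ would have to be $r\mapsto L-r$, so $M\not\cong N$.

There is an eigenbasis of functions $R(r)\cos k\theta$ and $R(r)\sin k\theta$. The regular solution of the radial equation at a pole is unique up to scale, so each basis function has proportional, nonzero restrictions to the two caps. Hence $M$ and $N$ have the same eigenvalues, and the same eigenspaces after restriction to $U$. Choosing nonzero coefficients that decay fast enough gives functions $e^{\kappa^2\Delta/4}h$ on $M$ and $e^{\kappa^2\Delta/4}h'$ on $N$, with $h,h'$ smooth, which involve every basis function and agree on $U$.
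\end{example}

Thus unnormalized spectral data do not determine the extension in general, and it is not enough that all modes be present. By Theorem \ref{thm:dich}, a random squared exponential path does tell these two extensions apart.

\section{Conclusion}

We have shown that Krein's integral decides whether local data from a Riemannian Gaussian process reveal the global geometry. In this respect the squared exponential process differs from every Mat\'ern process of finite smoothness: one of its paths, seen in any window, determines a generic manifold completely.

Two questions remain open. For smooth manifolds with unbounded multiplicities we obtain only pairwise singularity. Also, Theorem \ref{thm:main} is a uniqueness theorem, and gives neither a stability estimate nor a practical algorithm.

\section*{Broader Impact}

This work is theoretical. It suggests that conclusions drawn from local data under a squared exponential prior can be sensitive to errors in distant parts of a geometric model, in a way that they are not under a Mat\'ern prior.

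\appendix

\section{Analytic tools}\label{app:tools}

Functions are real-valued, and $\norm{\cdot}$ is the $L^2$ norm. Put $D=\sqrt{-\Delta}$, and call its distinct eigenvalues \emph{frequencies}. We set $\Pi_\mu=0$ if $\mu$ is not a frequency, and write $\Pi_I=\sum_{\mu\in I}\Pi_\mu$. By Weyl's law, $D$ has $O(\tau^d)$ eigenvalues in $[0,\tau]$, counted with multiplicity. The norms $\norm{\Pi_\mu h}$ grow at most polynomially if $h$ is a distribution, and decay faster than every power exactly when $h$ is smooth.

We say that $G$ has \emph{bandwidth} $\delta$ if $G(\mu)=\int q(s)\cos(s\mu)\,ds$ for an integrable $q$ supported in $[-\delta,\delta]$. We use the following known results.

\begin{enumerate}
\item[(F1)] \emph{Finite propagation speed} \cite{cgt}. The wave $\cos(sD)h$ is supported within distance $|s|$ of $\supp h$. Hence, if $G$ has bandwidth $\delta$, then $G(D)h$ is supported within distance $\delta$ of $\supp h$. By uniqueness for the wave equation, given two extensions and a compact $K\subset U$, there is $\delta>0$ such that $\cos(sD_M)h=\cos(sD_N)h$ whenever $\supp h\subset K$ and $|s|\le\delta$.
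\item[(F2)] \emph{Tataru's theorem} \cite{tataru}, in its global form \cite[Chapter 3]{kkl}. If a smooth solution $w$ of $\partial_s^2w=\Delta w$ on $\R\times M$ vanishes on $(-\ell,\ell)\times O$, with $O$ open and nonempty, then $w(0,x)=0$ whenever $d(x,O)<\ell$.
\item[(F3)] \emph{Elliptic unique continuation}. A solution of $-\Delta u=\mu^2u$ on a connected open set which vanishes on a nonempty open subset is zero.
\item[(F4)] \emph{Levinson's gap theorem} \cite{levinson}, \cite[Chapter VII]{koosis}. Let $\eta$ be a finite complex measure on $\R$ with $\int_0^\infty(1+x^2)^{-1}\log|\eta|((x,\infty))\,dx=-\infty$. If its Fourier transform vanishes on an interval, then $\eta=0$.
\end{enumerate}

We begin with the consequence of a divergent integral.

\begin{lemma}\label{lem:split}
Let $\mathcal K(\rho)=-\infty$. Let $a$ and $b$ be distributions on extensions $M$ and $N$, with $\rho(-\Delta_M)^{1/2}a=\rho(-\Delta_N)^{1/2}b$ on $V$. Then $\Pi^M_\mu a=\Pi^N_\mu b$ on $V$ for every $\mu\ge0$.
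\end{lemma}
\begin{proof}
Fix $h\in C_c^\infty(V)$ and put $e_\mu=\ip{\Pi_\mu^Ma}{h}-\ip{\Pi_\mu^Nb}{h}$. These numbers are absolutely summable because $h$ is smooth. Define
\[
\eta=\tfrac12\sum_\mu\rho(\mu^2)^{1/2}e_\mu\,(\delta_\mu+\delta_{-\mu}).
\]
Since $\rho$ is decreasing, $|\eta|((x,\infty))\le C\rho(x^2)^{1/2}$. Moreover,
\[
\widehat\eta(s)=\ip{\rho(-\Delta_M)^{1/2}a}{\cos(sD_M)h}-\ip{\rho(-\Delta_N)^{1/2}b}{\cos(sD_N)h}.
\]
For small $s$ the two test functions coincide and are supported in $V$, by (F1), so $\widehat\eta(s)=0$. By (F4), every $e_\mu$ vanishes.
\end{proof}

A convergent integral provides cutoff functions instead. We use the classical construction by repeated convolution \cite[Section 1.3]{hormander}. Let $\gamma_t(s)=(4\pi t)^{-1/2}e^{-s^2/4t}$, so that $\widehat\gamma_t(\mu)=e^{-t\mu^2}$.

\begin{lemma}\label{lem:cutoff}
Let $\omega$ be an increasing homeomorphism of $[0,\infty)$ with $\int_1^\infty\omega(\mu)\mu^{-2}d\mu<\infty$, and let $\delta>0$. There are an even $\chi\in C_c^\infty(-\delta,\delta)$, with $0\le\chi\le1$ and $\chi=1$ near $0$, and a constant $C$, such that
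\[
|\widehat\chi(\mu)|+\big|e^{-t\mu^2}-\widehat{\chi\gamma_t}(\mu)\big|\le Ce^{-\omega(|\mu|)}
\qquad\text{for all }t>0,\ \mu\in\R.
\]
\end{lemma}
\begin{proof}
Put $b_j=\omega^{-1}(j)$ for $j\ge1$. Then $\sum_j1/b_j\le\int_{b_1}^\infty\omega(\mu)\mu^{-2}d\mu<\infty$. Put $a_j=\min(a,15/b_j)$, with $a>0$ so small that $\sum_ja_j\le\delta/4$. Let $\chi$ be the convolution of the indicator of $[-\delta/2,\delta/2]$ with the uniform probability densities on all the intervals $[-a_j,a_j]$. Then $\chi=1$ on $[-\delta/4,\delta/4]$, its support lies in $[-3\delta/4,3\delta/4]$, and
\[
|\chi^{(j)}|\le A_j:=(a_1\cdots a_j)^{-1},\qquad A_0=1.
\]
Since $(a_j)$ is nonincreasing, $ja_j\le\delta/4$. Consequently $j!\,(4/\delta)^j\le A_j\le a_j^{-j}$ and $A_iA_{j-i}\le A_j$.

On the complex disc $|z-s|\le|s|/4$ we have $\operatorname{Re}z^2\ge s^2/2$, and so $|\gamma_t(z)|\le\sqrt2\,\gamma_{2t}(s)$. Cauchy's estimate gives
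\[
\int_{|s|\ge\delta/4}|\gamma_t^{(i)}(s)|\,ds\le\sqrt2\,i!\,(16/\delta)^i\le\sqrt2\,4^iA_i .
\]
By the Leibniz rule, the $j$th derivatives of $\chi$ and of $(1-\chi)\gamma_t$ have $L^1$ norm at most $C5^jA_j$, with $C$ independent of $j$ and $t$. Both Fourier transforms are therefore bounded by $C(5/(a_j|\mu|))^j$. For large $|\mu|$ take $j=\lfloor\omega(|\mu|)\rfloor$. Then $a_j=15/b_j\ge15/|\mu|$, and the bound is at most $C3^{-j}$. For bounded $\mu$ take $j=0$.
\end{proof}

Apply the lemma with $\omega(\mu)=\mu^{3/4}$ and $\delta/2$, and put $G=\widehat\chi^{\,2}/\widehat\chi(0)^2$. For every $\delta>0$, this gives an even function of bandwidth $\delta$ with
\begin{equation}\label{eq:G}
G(0)=1,\qquad 0\le G(\mu)\le C_\delta\exp(-|\mu|^{3/4}).
\end{equation}

\section{Proof of Theorem \ref{thm:dich}(i)}\label{app:equiv}

We replace $\rho$ by an equivalent spectral density whose covariance has short range. Take $\delta$ from (F1), for $K=\overline V$. Since $\mathcal K(\rho)$ is finite, Lemma \ref{lem:cutoff} applies to
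\[
\omega(\mu)=\log\frac{\rho(0)}{\rho(\mu^2)}+\sqrt\mu .
\]
The function $S_0(\mu)=\int\widehat{\chi\gamma_t}(\mu)\,\beta(dt)$ has bandwidth $\delta$, and
\begin{equation}\label{eq:close}
|S_0(\mu)-\rho(\mu^2)|\le C\rho(\mu^2)e^{-\sqrt\mu},\qquad\mu\ge0 .
\end{equation}
In particular, $S_0>0$ on $[\mu_*,\infty)$ for some $\mu_*>0$. Apply the lemma again, with $\min(\delta/2,1/\mu_*)$ in place of $\delta$, to obtain $\chi_1$. Then $\widehat\chi_1>0$ on $[0,\mu_*]$, because $\cos(s\mu)>0$ for these $\mu$ and $s\in\supp\chi_1$. For a large constant $C_1$, the function $S=S_0+C_1\widehat\chi_1^{\,2}$ is positive everywhere. It has bandwidth $\delta$ and satisfies \eqref{eq:close} with another constant.

By Weyl's law,
\[
\sum_n\Big(\frac{S(\sqrt{\lambda_n})}{\rho(\lambda_n)}-1\Big)^2<\infty .
\]
Kakutani's theorem on product measures \cite{bogachev} shows that $\rho(-\Delta)^{1/2}\W$ and $S(D)^{1/2}\W$ have equivalent laws on $M$. The same holds on $N$. By (F1), $\ip{S(D_M)h}{h'}=\ip{S(D_N)h}{h'}$ for all $h,h'\in C_c^\infty(V)$. The two modified processes therefore have the \emph{same} law on $V$, and this law is equivalent to both $\mathbb P_M$ and $\mathbb P_N$. \qed

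\section{Theory: rigidity without norming constants}\label{app:rigid}

This section is deterministic. Recovering a metric from distance functions is standard in the boundary control method \cite{kkl}. The idea of comparing domains of influence when inner products of waves are unavailable appears in Lassas and Oksanen \cite{lo}. We give a local version which needs neither norms nor a complete set of eigenfunctions.

\begin{definition}
An \emph{eigensystem} on $M$ is a sequence $(\mu_n,u_n)$, with $\mu_n\ge0$ and $-\Delta u_n=\mu_n^2u_n$, for which $\#\{n:\mu_n\le\tau\}$ and $\max_{\mu_n\le\tau}\norm{u_n}$ grow at most polynomially in $\tau$. We allow $u_n=0$. Its \emph{span} consists of the sums $\sum_nc_nu_n$ with $c_n=O((1+\mu_n)^{-k})$ for every $k$. These sums converge in $C^\infty(M)$.

The system \emph{separates points} if $x\mapsto(u_n(x))_n$ is injective. It \emph{localizes} if there is $r>0$ such that, for all $x\in M$ and $0<\varepsilon<r$, the span contains a function $u$ with
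\[
\emptyset\ne\supp u\cap B(x,r)\subset B(x,\varepsilon).
\]
\end{definition}

\begin{proposition}\label{prop:rigid}
Let $(\mu_n,u_n)$ and $(\mu_n,v_n)$ be eigensystems on extensions $M$ and $N$, both separating points, with $u_n=v_n$ on $V$ for all $n$. Suppose that both systems localize, or that both manifolds are real-analytic. Then there is an isometry $\Phi:M\to N$, equal to the identity on $U$, with $u_n=v_n\circ\Phi$ for all $n$.
\end{proposition}

\begin{proof}
Call a local isometry $\phi$ from an open subset of $M$ into $N$ a \emph{match} if $u_n=v_n\circ\phi$ for all $n$. Since both systems separate points, matches are injective and agree on overlaps. Hence there is a largest match $\Phi:\Omega\to N$, and it extends the identity on $V$.

Let $10r_1$ be the minimum of the two injectivity radii and, in the localizing case, the two localization radii. We claim that $B(z_0,r_1)\subset\Omega$ for every $z_0\in\Omega$. Given the claim, $\Omega=M$ by connectedness. Then $\Phi$ is an injective local isometry with open and closed image, so it is an isometry onto $N$. It is the identity on $U$, since $U$ is connected and $\Phi$ is the identity on $V$.

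To prove the claim, choose a ball $O\subset\Omega$ centered at $z_0$, of radius less than $r_1$, and identify $O$ with $\Phi(O)$. The map
\[
\Psi=\exp^N_{z_0}\circ(\exp^M_{z_0})^{-1}:B_M(z_0,r_1)\to B_N(z_0,r_1)
\]
is a diffeomorphism which agrees with $\Phi$ on $O$. It suffices to show that $\Psi$ is an isometry, because (F3), applied to $u_n-v_n\circ\Psi$, then shows that it is a match. In the analytic case this follows by analytic continuation of the metrics in normal coordinates. We turn to the localizing case.

\emph{Step 1: supports.} Let $u=\sum c_nu_n$ and $v=\sum c_nv_n$ have the same rapidly decaying coefficients. We show that
\begin{equation}\label{eq:supp}
d_M(z,\supp u)=d_N(z,\supp v),\qquad z\in O .
\end{equation}
The waves $\sum c_n\cos(s\mu_n)u_n$ and $\sum c_n\cos(s\mu_n)v_n$ agree on $\R\times O$. Suppose that $u$ vanishes on $B_M(z,\ell)$, and let $\eta>0$ be small. By (F1), the first wave vanishes on $(-\ell+\eta,\ell-\eta)\times B(z,\eta)$. So does the second, and by (F2) the function $v$ vanishes on $B_N(z,\ell-\eta)$. Letting $\eta\to0$ and exchanging $M$ and $N$ gives \eqref{eq:supp}.

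\emph{Step 2: distances.} Let $x=\exp^M_{z_0}\xi$ with $0<|\xi|<r_1$, and let $0<\varepsilon<r_1$. Choose $u$ in the span whose support meets $B(x,\varepsilon)$ and has no other points in $B(x,10r_1)$. For $z\in O$ we have $d_M(z,x)<2r_1$, so the nearest point of $\supp u$ to $z$ lies in $B(x,\varepsilon)$. Hence $|d_M(z,\supp u)-d_M(z,x)|\le\varepsilon$. Let $v$ be the corresponding sum on $N$, and let $y_\varepsilon$ be a point of $\supp v$ nearest to $z_0$. By \eqref{eq:supp},
\[
d_N(z,y_\varepsilon)\ge d_M(z,x)-\varepsilon\quad(z\in O),
\qquad
d_N(z_0,y_\varepsilon)\le|\xi|+\varepsilon .
\]
A limit point $y$ of $y_\varepsilon$ as $\varepsilon\to0$ therefore satisfies $d_N(\cdot,y)\ge d_M(\cdot,x)$ on $O$, with equality at $z_0$. Both functions are smooth near $z_0$, because $|\xi|$ is positive and below both injectivity radii. They thus have the same gradient $-\xi/|\xi|$ at $z_0$, which forces $y=\exp^N_{z_0}\xi=\Psi(x)$. The same argument, started from $\Psi(x)$ with $M$ and $N$ exchanged, gives the reverse inequality. Consequently
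\begin{equation}\label{eq:dist}
d_N(z,\Psi(x))=d_M(z,x),\qquad z\in O,\ x\in B_M(z_0,r_1),
\end{equation}
where the case $x=z_0$ follows by continuity.

\emph{Step 3: the metric.} Fix $x$ and differentiate \eqref{eq:dist} in $x$, for $z\in O\setminus\{x\}$. The differential of $d_M(z,\cdot)$ at $x$ has length one for both $g_M$ and $\Psi^*g_N$. As $z$ varies, these covectors fill a nonempty open subset of the unit sphere of $T_x^*M$. The two dual quadratic forms agree on an open cone, and so they are equal.
\end{proof}

\section{Theory: one random vector from each eigenspace}\label{app:random}

Let $u_\mu=\Pi_\mu\W$, where $\mu$ ranges over the frequencies of $M$. These are independent standard Gaussian vectors in the eigenspaces. Almost surely $w_n=O(\sqrt{\log(n+2)})$, so $(\mu,u_\mu)$ is an eigensystem. We verify the hypotheses of Proposition \ref{prop:rigid} for it.

\begin{lemma}\label{lem:sep}
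On every $M$, the system $(\mu,u_\mu)$ almost surely separates points.
\end{lemma}
\begin{proof}
For a set $S$ of $2d+1$ frequencies, let $O_S\subset M\times M$ be the open set on which $\Pi_\mu(\delta_x-\delta_{x'})\ne0$ for all $\mu\in S$. Since $\delta_x-\delta_{x'}$ is not smooth for $x\ne x'$, these countably many sets cover the complement of the diagonal. On $O_S$, the smooth field $(u_\mu(x)-u_\mu(x'))_{\mu\in S}$ has independent nondegenerate Gaussian components, and hence a locally bounded density. It maps a manifold of dimension $2d$ into $\R^{2d+1}$, so it almost surely has no zero, by Bulinskaya's lemma \cite[Lemma 11.2.10]{at}.
\end{proof}

Next we record the standard fact that eigenfunctions cannot concentrate at a point.

\begin{lemma}\label{lem:mass}
For every $\varepsilon>0$ there is $r>0$ such that $\int_{B(x,r)}e^2\le\varepsilon$ for all $x\in M$ and all eigenfunctions $e$ with $\norm e=1$.
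\end{lemma}
\begin{proof}
Otherwise, there are normalized eigenfunctions with mass greater than $\varepsilon$ on balls shrinking to a point $x$. Their frequencies tend to infinity. A subsequence has a semiclassical measure, which is a probability measure on $S^*M$ invariant under the geodesic flow \cite[Chapter 5]{zworski}. It gives mass at least $\varepsilon$ to the fiber $S_x^*M$. The images of this fiber at distinct positive times below the injectivity radius are disjoint, which is a contradiction.
\end{proof}

From now on, all multiplicities are at most $m$. Put $R=4^{5d}$, and fix $r>0$ such that every normalized eigenfunction has mass at most $1/(6mR)$ on every ball of radius $3r$.

The next lemma is the central estimate. It says that a function supported in a small ball cannot be almost orthogonal to all the $u_\mu$. As in the study of smallest singular values \cite{rv}, we sort vectors by the sizes of their components and compare the size of a net with a small ball probability.

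\begin{lemma}\label{lem:key}
Let $B$ be a ball of radius $3r$. Almost surely, the following holds for all sufficiently large integers $\tau$. If $h\in L^2(M)$ vanishes outside $B$ and $\norm{\Pi_{(\tau,\infty)}h}\le e^{-\sqrt\tau}\norm h$, then
\[
\max_{\mu\le\tau}|\ip{h}{u_\mu}|\ge e^{-\sqrt\tau}\norm h .
\]
\end{lemma}

\begin{proof}
Let $n=O(\tau^d)$ be the number of frequencies in $[0,\tau]$. Almost surely, $\max_{\mu\le\tau}\norm{u_\mu}\le\tau$ for all large $\tau$. Let $E_\tau$ be the event that this bound holds and that some $h$ with $\norm h=1$ violates the lemma. We show that $E_\tau$ is contained in an event whose probability is summable in $\tau$. The Borel--Cantelli lemma then finishes the proof. Throughout, $\tau$ exceeds a deterministic constant, and $h$ is such a violating function.

\emph{Step 1: choosing a scale.} Let $j_*=\lfloor\frac14\log_4\tau\rfloor$. For $0\le j\le j_*$, put
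\[
t_j=\exp(-4^j\tau^{1/4})\ge e^{-\sqrt\tau},
\qquad
I_j=\{\mu\le\tau:\norm{\Pi_\mu h}\ge t_j\}.
\]
These sets increase with $j$, and $I_0$ is nonempty because $nt_0^2+e^{-2\sqrt\tau}<1$. Since $R^{j_*}\ge(\tau^{1/4}/4)^{5d}>n$, there is $j<j_*$ with $|I_{j+1}|\le R|I_j|$. Write
\[
t=t_j,\qquad I=I_j,\qquad J=I_{j+1},\qquad k=|I|\ge1 .
\]
As $t_{j+1}=t^4\ge e^{-\sqrt\tau}$, we have
\begin{equation}\label{eq:tail}
\norm{h-\Pi_Jh}\le\sqrt{n+1}\;t^4 .
\end{equation}

\emph{Step 2: reducing the dimension.} On the range of $\Pi_J$, consider $Q=\Pi_J1_B\Pi_J$, which satisfies $0\le Q\le1$. Let $L_J$ be the span of its eigenvectors with eigenvalue at least $1/2$. This space depends only on $J$ and $B$. By the choice of $r$,
\[
\dim L_J\le2\operatorname{tr}Q\le\frac{2m|J|}{6mR}\le\frac k3 .
\]
Let $w=\Pi_Jh$, and let $w^\perp$ be its component orthogonal to $L_J$. Since $h$ vanishes outside $B$,
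\[
\tfrac12\norm{w^\perp}^2\le\ip{(1-Q)w}{w}=\norm{1_{M\setminus B}\,w}^2\le\norm{h-w}^2 .
\]
With \eqref{eq:tail}, this shows that $h$ is within $3\sqrt{n+1}\,t^4\le t^3$ of its projection onto $L_J$. For each pair $(j,J)$, fix in advance a $t^3$-net of the unit ball of $L_J$ with at most $(3/t^3)^{\dim L_J}$ points. In our case this number is at most $(2/t)^k$. Some point $h'$ of the net has $\norm{h-h'}\le2t^3$, and therefore satisfies
\begin{equation}\label{eq:bad}
\norm{\Pi_\mu h'}\ge t/2,
\qquad
|\ip{h'}{u_\mu}|\le e^{-\sqrt\tau}+2\tau t^3\le3\tau t^3
\qquad\text{for all }\mu\in I .
\end{equation}

\emph{Step 3: the union bound.} Now fix $j$, $I$, $J$ and a net point $h'$ deterministically. The variables $\ip{h'}{u_\mu}$, $\mu\in I$, are independent centered Gaussians with standard deviations $\norm{\Pi_\mu h'}$. Thus \eqref{eq:bad} has probability at most $(6\tau t^2)^k$. Summing over the net gives at most $(12\tau t)^k$. There are at most $(n+1)^{(R+1)k}$ pairs $(I,J)$ with $|I|=k$ and $|J|\le Rk$, and at most $\tau$ values of $j$. Since $t\le e^{-\tau^{1/4}}$, the total probability is at most
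\[
\tau\sum_{k\ge1}\Big(12\,\tau\,(n+1)^{R+1}e^{-\tau^{1/4}}\Big)^k ,
\]
which decays faster than every power of $\tau$.
\end{proof}

\begin{proposition}\label{prop:loc}
If $M$ has bounded multiplicities, then $(\mu,u_\mu)$ almost surely localizes.
\end{proposition}

\begin{proof}
Cover $M$ by finitely many balls $B(x_i,r)$. Fix a realization for which Lemma \ref{lem:key} holds on every $B(x_i,3r)$. Constants below may depend on this realization. We first show that
\begin{equation}\label{eq:obs}
\sup_\mu e^{-\mu^{2/3}}\norm{\Pi_\mu h}\le C\,p(h),
\qquad
p(h):=\sup_\mu e^{-\sqrt\mu}\,|\ip{h}{u_\mu}|,
\end{equation}
for all $h\in C_c^\infty(B(x_i,2r))$.

Let $h\ne0$. The supremum on the left is attained at some frequency $\mu_0$. Put $A=\norm{\Pi_{\mu_0}h}$, so that $\norm{\Pi_\mu h}\le Ae^{\mu^{2/3}}$ for all $\mu$. Take $G$ of bandwidth $r$ as in \eqref{eq:G}, and define
\[
G_0(\mu)=G(\mu-\mu_0)+G(\mu+\mu_0),\qquad h_0=G_0(D)h .
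\]
The function $G_0$ also has bandwidth $r$, so $h_0$ is supported in $B(x_i,3r)$. Since $G_0(\mu_0)\ge1$, we have $\norm{h_0}\ge A$. For $\tau\ge2\mu_0$,
\[
\norm{\Pi_{(\tau,\infty)}h_0}\le CA\sum_{\mu>\tau}\exp\big(\mu^{2/3}-(\mu/2)^{3/4}\big)\le Ae^{-\sqrt\tau},
\]
where the last inequality holds once $\tau\ge\tau_1$, for an integer $\tau_1$ independent of $h$. Increase $\tau_1$ so that Lemma \ref{lem:key} applies from $\tau_1$ on, and take $\tau=\max(\tau_1,\lceil2\mu_0\rceil)$. The lemma gives a frequency $\mu\le\tau$ with
\[
Ae^{-\sqrt\tau}\le|\ip{h_0}{u_\mu}|=G_0(\mu)\,|\ip{h}{u_\mu}|\le Ce^{\sqrt\tau}p(h).
\]
Since $2\sqrt\tau-\mu_0^{2/3}$ is bounded above independently of $\mu_0$, this proves \eqref{eq:obs}.

Now let $x\in B(x_i,r)$ and $0<\varepsilon<r$. Choose $b\in C_c^\infty(B(x,\varepsilon/2))$ with $\int b=1$, and put $a=\widetilde G(D)b$, where $\widetilde G$ satisfies \eqref{eq:G} with bandwidth $\varepsilon/2$. Then $\supp a\subset B(x,\varepsilon)$, $\int a=1$, and $\norm{\Pi_\mu a}\le Ce^{-\mu^{3/4}}$. By \eqref{eq:obs},
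\[
|\ip ah|\le\sum_\mu\norm{\Pi_\mu a}\,\norm{\Pi_\mu h}\le C\,p(h),\qquad h\in C_c^\infty(B(x_i,2r)).
\]
Thus $\ip ah$ is a bounded linear function of the sequence $(e^{-\sqrt\mu}\ip h{u_\mu})_\mu$, viewed in the space $c_0$ of sequences tending to zero. By the Hahn--Banach theorem, it is represented by a summable sequence $(\ell_\mu)$. The function
\[
u=\sum_\mu\ell_\mu e^{-\sqrt\mu}\,u_\mu
\]
belongs to the span and equals $a$ on $B(x_i,2r)\supset B(x,r)$. Hence $\supp u\cap B(x,r)=\supp a$, which is nonempty and contained in $B(x,\varepsilon)$.
\end{proof}

\section{Proofs of Theorems \ref{thm:dich}(ii) and \ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:dich}(ii)]
Suppose that $\mathbb P_M$ and $\mathbb P_N$ are not mutually singular. By the Feldman--H\'ajek theorem they are equivalent, and so have the same Cameron--Martin space \cite[Chapter 2]{bogachev}. That is,
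\[
\{(\rho(-\Delta_M)^{1/2}a)|_V:a\in L^2(M)\}=\{(\rho(-\Delta_N)^{1/2}b)|_V:b\in L^2(N)\}.
\]
By Lemma \ref{lem:split} and (F3), each element of this space comes from exactly one $a$ and exactly one $b$. The correspondence $a\mapsto b$ is thus a linear bijection $T:L^2(M)\to L^2(N)$. Its graph is closed, so $T$ and $T^{-1}$ are bounded.

Lemma \ref{lem:split} also gives $\Pi^M_\mu a=\Pi^N_\mu Ta$ on $V$. Multiplying by $\rho(\mu^2)^{1/2}$ and using uniqueness, we obtain $T\Pi_\mu^M=\Pi_\mu^NT$. It follows that $T$ maps $C^\infty(M)$ onto $C^\infty(N)$, and that $Tf_n$ is an eigenfunction with eigenvalue $\lambda_n$ which equals $f_n$ on $V$. The eigensystems $(\sqrt{\lambda_n},f_n)$ and $(\sqrt{\lambda_n},Tf_n)$ have spans $C^\infty(M)$ and $C^\infty(N)$, so both localize and separate points. Proposition \ref{prop:rigid} gives $M\cong N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
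Let $\mathcal T_M$ be the set of distributions $\W$ on $M$ such that
\begin{enumerate}
\item[(a)] $\W|_V\notin L^2(V)$,
\item[(b)] the eigensystem $(\mu,\Pi_\mu\W)$ separates points,
\item[(c)] if $M$ has bounded multiplicities, this eigensystem localizes.
\end{enumerate}
White noise satisfies (a) almost surely, because its pairings with an orthonormal sequence in $C_c^\infty(V)$ are independent standard normal variables. It satisfies (b) and (c) almost surely by Lemma \ref{lem:sep} and Proposition \ref{prop:loc}.

Let $\W\in\mathcal T_M$ and $\W'\in\mathcal T_N$, and suppose that $f=f'$ on $V$. By Lemma \ref{lem:split}, $\Pi^M_\mu\W=\Pi^N_\mu\W'$ on $V$ for all $\mu$. Index both eigensystems by the union of the two sets of frequencies, which only adds zero functions. If both manifolds have bounded multiplicities, or both are real-analytic, Proposition \ref{prop:rigid} gives an isometry $\Phi$, equal to the identity on $U$, with $\Pi_\mu^M\W=(\Pi_\mu^N\W')\circ\Phi$ for all $\mu$. Multiplying by $\rho(\mu^2)^{1/2}$ and summing gives $f=f'\circ\Phi$.

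Finally, let $f=\sigma e^{\kappa^2\Delta_M/4}\W$ and $f'=\sigma'e^{\kappa'^2\Delta_N/4}\W'$ agree on $V$, and assume without loss of generality that $\kappa\le\kappa'$. Apply Lemma \ref{lem:split} with
\[
\rho(\lambda)=e^{-\kappa^2\lambda/2},\qquad a=\sigma\W,\qquad b=\sigma'e^{(\kappa'^2-\kappa^2)\Delta_N/4}\W'.
\]
Summing its conclusion over $\mu$ shows that $a=b$ on $V$. If $\kappa<\kappa'$, then $b$ is smooth, contradicting (a). Hence $\kappa=\kappa'$. Conditions (a)--(c) are invariant under multiplication by a nonzero constant, so the previous paragraph applies to $\sigma\W$ and $\sigma'\W'$.
\end{proof}

\end{document}
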